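# A short proof of the duality theorem for Fréchet-Legendre functions on reflexive spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In 2010 Borwein and Vanderwerff characterized essential Fréchet smoothness of a proper lower semicontinuous convex function on a reflexive Banach space through its conjugate, and related Fréchet-Legendre functions to local uniform convexity. We give a short proof of their theorem from textbook convex analysis. The main step shows that three upper limits are equal: they measure the failure of Fréchet differentiability, of strong exposure, and of continuity of the subdifferential. The cofiniteness assumption in the original theorem is not needed. We also prove their characterization of reflexivity by coercive strictly convex functions without using bases.

Key words: Convex function, Fréchet-Legendre function, essential smoothness, strongly exposed point, local uniform convexity, Fenchel duality.

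Mathematics Subject Classification: Primary 52A41; Secondary 46G05, 46N10, 49J50.

## 1 Introduction and preliminary facts

Throughout, $X\neq\{0\}$ is a real Banach space and $f:X\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. Its subdifferential is $\partial f$ and its conjugate is $f^*(\phi)=\sup_x\{\phi(x)-f(x)\}$. We call $f$ *cofinite* if $f^*$ is finite everywhere, and *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. Convergence is in norm unless stated otherwise.

A multifunction is *locally bounded* at a point if it maps some neighbourhood of that point into a bounded set. The first two notions below are due to Bauschke, Borwein and Combettes [2], and the last two are from Borwein and Vanderwerff [3].

**Definition 1.1.** The function $f$ is

(a) *essentially smooth* if, at every point of its domain, $\partial f$ is single-valued and locally bounded;

(b) *essentially strictly convex* if $f$ is strictly convex on each convex subset of $\operatorname{dom}\partial f$, and $(\partial f)^{-1}$ is locally bounded at every point of its domain;

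(c) *essentially Fréchet smooth* if it is essentially smooth and Fréchet differentiable on $\operatorname{int}\operatorname{dom}f$;

(d) *Fréchet-Legendre*, for reflexive $X$, if $f$ and $f^*$ are essentially Fréchet smooth.

A vector $y\in X$ *strongly exposes* $f^*$ at $\phi$ if $\phi$ minimizes $f^*-y$ and every minimizing sequence converges to $\phi$. When such a $y$ exists, $\phi$ is a *strongly exposed point* of $f^*$.

We say that $f$ is *locally uniformly convex at* $x\in\operatorname{dom}f$ if $x_n\to x$ for every sequence $(x_n)$ in $\operatorname{dom}f$ with
$$f(x)+f(x_n)-2f\Big(\frac{x+x_n}{2}\Big)\to0.$$
It is *locally uniformly convex* if this holds at every $x\in\operatorname{dom}f$. One may instead test only bounded sequences, and our proof covers both conventions.

The subject of this note is the following Fréchet counterpart of the duality theory in [2].

**Theorem 1.2** (Theorem 2.4 of [3])**.** *Let $X$ be reflexive.*

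*(a) The function $f$ is essentially Fréchet smooth exactly when $f^*$ is essentially strictly convex and each point of $\operatorname{range}\partial f$ is a strongly exposed point of $f^*$.*

*(b) If one of $f$, $f^*$ is Fréchet-Legendre, so is the other.*

*(c) When $f$ is continuous and cofinite, it is Fréchet-Legendre exactly when it is Fréchet differentiable and locally uniformly convex.*

The proof in [3] draws on the Gâteaux theory of [2, Theorems 5.4 and 5.6], on Šmulian's criterion, on the duality between differentiability and strong exposure, and on a separate theorem about local uniform convexity. Strömberg [9] obtained a closely related form of (a), which Volle and Zălinescu [10, Proposition 7] reproved and extended. Their argument also passes through those two theorems of [2], together with [11, Theorem 3.3.2 and Corollary 3.4.4]. Pointwise uniform convexity, the notion behind (c), is studied in depth by Butnariu, Iusem and Zălinescu [4].

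Our proof of Theorem 1.2 uses none of these results. It needs only the following standard facts for reflexive $X$, for which [11] is a convenient source.

**(F1)** The conjugate $f^*$ is proper, lower semicontinuous and convex, and $f^{**}=f$. The *Fenchel-Young gap*
$$D(x,\phi):=f(x)+f^*(\phi)-\phi(x)$$
is nonnegative, and $D(x,\phi)=0\iff\phi\in\partial f(x)\iff x\in\partial f^*(\phi)$.

**(F2)** Closed balls are weakly compact and $f$ is weakly lower semicontinuous. In particular, a coercive $f$ attains its minimum.

**(F3)** We have $\operatorname{int}\operatorname{dom}f\subset\operatorname{dom}\partial f$. If $k:X\to\mathbb R$ is continuous and convex, then $\partial(f+k)=\partial f+\partial k$.

## 2 Fréchet-Legendre functions on reflexive spaces

In this section $X$ is reflexive, except in Theorem 2.5. To each pair $(x,\phi)$ with $\phi\in\partial f(x)$ we attach three numbers in $[0,\infty]$:
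$$
\begin{aligned}
\alpha&:=\inf_{r>0}\ \sup\{D(x+h,\phi)/\|h\| : 0<\|h\|\le r\},\\
\beta&:=\inf_{r>0}\ \sup\{\|\psi-\phi\| : D(x,\psi)\le r\},\\
\gamma&:=\inf_{r>0}\ \sup\{\|\psi-\phi\| : \psi\in\partial f(z),\ \|z-x\|\le r\}.
\end{aligned}
$$
We write $\alpha^*,\beta^*,\gamma^*$ for the same numbers formed from $f^*$ at $(\phi,x)$. Since $D(x+h,\phi)=f(x+h)-f(x)-\phi(h)$, the definitions say the following.

- $\alpha=0$ means that $f$ is Fréchet differentiable at $x$, necessarily with derivative $\phi$. Also, $\alpha<\infty$ implies $x\in\operatorname{int}\operatorname{dom}f$.
- $\beta=0$ means that $x$ strongly exposes $f^*$ at $\phi$.
- $\gamma=0$ means that $\psi_n\to\phi$ whenever $\psi_n\in\partial f(z_n)$ and $z_n\to x$; in particular, $\partial f(x)=\{\phi\}$. Also, $\gamma<\infty$ means that $\partial f$ is locally bounded at $x$.

**Lemma 2.1** (Three upper limits)**.** *If $X$ is reflexive and $\phi\in\partial f(x)$, then $\alpha=\beta=\gamma$.*

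*Proof.* The function $h\mapsto D(x+h,\phi)$ has conjugate $\psi\mapsto D(x,\phi+\psi)$ and subdifferential $\partial f(x+h)-\phi$. Replacing $f$ by it, we may assume that $x=0$, $\phi=0$, and that $f$ and $f^*$ are nonnegative and vanish at the origin.

$\beta\le\alpha$: Let $L>\alpha$, so that $f(h)\le L\|h\|$ for $\|h\|\le r$ with some $r>0$. Then $f^*(\psi)\ge r(\|\psi\|-L)$ for all $\psi$. Hence $\beta\le L$.

$\gamma\le\beta$: Let $L>\beta$, and choose $\delta>0$ such that $f^*>\delta$ on the sphere of radius $L$. If $\psi\in\partial f(z)$ and $\|\psi\|\ge L$, then $t:=L/\|\psi\|\le1$ satisfies
$$\delta<f^*(t\psi)\le tf^*(\psi)\le t\psi(z)\le L\|z\|.$$
So all subgradients at points with $\|z\|\le\delta/L$ have norm less than $L$. Hence $\gamma\le L$.

$\alpha\le\gamma$: Let $L>\gamma$, and choose $r>0$ such that all subgradients at points with $\|z\|\le2r$ have norm less than $L$. Given $\|h\|\le r$, use (F2) to pick a minimizer $z$ of $f+L\|\cdot-h\|$. Comparison with the origin gives
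$$f(z)+L\|z-h\|\le L\|h\|,$$
so $\|z\|\le2r$. Subgradients of the norm at nonzero points have norm one. Thus if $z\ne h$, the sum rule would give an element of $\partial f(z)$ of norm $L$, which is impossible. Therefore $z=h$ and $f(h)\le L\|h\|$. Hence $\alpha\le L$. □

**Remark 1** Each inequality refines a classical implication. That the three numbers vanish together goes back to Šmulian [8] and to Asplund and Rockafellar [1]. That local boundedness of $\partial f$ at a point of its domain forces the point to be interior is a case of Rockafellar's theorem on monotone operators [7]. Penalizing by a multiple of the norm is a familiar device [5]; see [6] for Lipschitz criteria in terms of bounded subgradients. The economy here comes from arranging the estimates in one cycle, which treats finiteness and vanishing at once. □

The second lemma is the compactness argument from the proof of [3, Theorem 2.1].

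**Lemma 2.2.** *Let $X$ be reflexive, $\phi\in\partial f(x)$ and $0<\epsilon<\beta$. Then there are $\psi_n$ with $\|\psi_n-\phi\|=\epsilon$ and $D(x,\psi_n)\to0$. If $\partial f(x)=\{\phi\}$, then also $\psi_n\to\phi$ weakly and $f^*(\psi_n)\to f^*(\phi)$.*

*Proof.* Take $\psi_n$ with $D(x,\psi_n)\le1/n$ and $\|\psi_n-\phi\|>\epsilon$, and slide it towards $\phi$ until the distance is $\epsilon$. By convexity this does not increase $D(x,\psi_n)$.

By (F2), every weak cluster point of $(\psi_n)$ is a zero of $D(x,\cdot)$, and so lies in $\partial f(x)$. If this set is $\{\phi\}$, weak compactness gives $\psi_n\to\phi$ weakly. Then $f^*(\psi_n)-f^*(\phi)=D(x,\psi_n)+(\psi_n-\phi)(x)\to0$. □

We can now prove Theorem 1.2, with part (c) in a more general form.

**Theorem 2.3** (Fréchet-Legendre duality)**.** *Let $f$ be a proper lower semicontinuous convex function on a reflexive Banach space $X$.*

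*(a) The following are equivalent:*

- *(i) $f$ is essentially Fréchet smooth;*
- *(ii) $\alpha=\beta=\gamma=0$ at every point of the graph of $\partial f$;*
- *(iii) $f^*$ is essentially strictly convex and each point of $\operatorname{range}\partial f$ is a strongly exposed point of $f^*$.*

*(b) $f$ is Fréchet-Legendre if and only if $f^*$ is Fréchet-Legendre.*

*(c) $f$ is Fréchet-Legendre if and only if it is essentially Fréchet smooth and locally uniformly convex at each point of $\operatorname{int}\operatorname{dom}f$. In particular, if $\operatorname{dom}f$ is open, as it is when $f$ is continuous on $X$, then $f$ is Fréchet-Legendre if and only if it is Fréchet differentiable on $\operatorname{dom}f$ and locally uniformly convex.*

*Proof.* (a) (i) ⇒ (ii): Let $\phi\in\partial f(x)$. Local boundedness gives $\alpha=\gamma<\infty$, so $x\in\operatorname{int}\operatorname{dom}f$. Hence $f$ is Fréchet differentiable at $x$, and $\alpha=0$.

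(ii) ⇒ (i): Since $\gamma=0$, the function $f$ is essentially smooth. Since $\alpha=0$, it is Fréchet differentiable on $\operatorname{dom}\partial f\supset\operatorname{int}\operatorname{dom}f$.

(ii) ⇒ (iii): Since $\beta=0$, each $x\in\partial f^*(\phi)$ strongly exposes $f^*$ at $\phi$. In particular, each $\phi\in\operatorname{dom}\partial f^*$ is the unique minimizer of some $f^*-x$. So $f^*$ is not affine on any nondegenerate segment in $\operatorname{dom}\partial f^*$. Finally, $(\partial f^*)^{-1}=\partial f$ is locally bounded on its domain because $\gamma=0$.

(iii) ⇒ (ii): Let $\phi\in\partial f(x)$. The set $\partial f(x)$ is a convex subset of $\operatorname{dom}\partial f^*$ on which $f^*$ is affine, so it equals $\{\phi\}$. Let $y$ strongly expose $f^*$ at $\phi$. If $\beta>0$, Lemma 2.2 gives a sequence that stays at a fixed positive distance from $\phi$ and satisfies $(f^*-y)(\psi_n)\to(f^*-y)(\phi)$. This contradicts the choice of $y$.

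(b) This is the identity $f^{**}=f$.

(c) For $x,z\in\operatorname{dom}f$, $m=(x+z)/2$ and $\psi\in\operatorname{dom}f^*$, the affine terms in $D$ cancel to give
$$J(x,z):=f(x)+f(z)-2f(m)=D(x,\psi)+D(z,\psi)-2D(m,\psi).\tag{2.1}$$

Suppose $f$ is Fréchet-Legendre. Let $x\in\operatorname{int}\operatorname{dom}f$ and $\phi\in\partial f(x)$, so that $\beta=\gamma^*=0$ by (a). Let $J(x,x_n)\to0$. The midpoints $m_n=(x+x_n)/2$ lie in $\operatorname{int}\operatorname{dom}f$, so we may pick $\psi_n\in\partial f(m_n)$. By (2.1),
$$D(x,\psi_n)\le J(x,x_n)\to0.$$
Now $\beta=0$ gives $\psi_n\to\phi$. As $m_n\in\partial f^*(\psi_n)$, the equality $\gamma^*=0$ gives $m_n\to x$. Thus $x_n\to x$.

Conversely, suppose $f$ is essentially Fréchet smooth and locally uniformly convex at interior points of its domain. Let $x\in\partial f^*(\phi)$. Then $x\in\operatorname{int}\operatorname{dom}f$ by (a). If $\beta^*>0$, Lemma 2.2 applied to $f^*$ gives $x_n$ with $\|x_n-x\|=\epsilon>0$ and $D(x_n,\phi)\to0$. By (2.1),
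$$0\le J(x,x_n)\le D(x_n,\phi)\to0,$$
which contradicts local uniform convexity, even for bounded sequences. So $\beta^*=0$, and $f^*$ is essentially Fréchet smooth by (a).

Finally, if $\operatorname{dom}f$ is open, it equals $\operatorname{dom}\partial f$. By (a), essential Fréchet smoothness then amounts to Fréchet differentiability on $\operatorname{dom}f$. □

**Remark 2** Taking a subgradient at the midpoint is the opening move in the proof of [3, Theorem 2.3(a)]. That proof then transfers an approximate subgradient inequality from $\psi_n$ to $\phi$, which requires $(x_n)$ to be bounded. Here the exact inclusion $m_n\in\partial f^*(\psi_n)$ finishes the argument. □

This completes the proof of Theorem 1.2. The same lemmas yield three further statements of [3], beginning with its Theorems 2.1(b) and 2.3(a).

**Corollary 2.4** (Cofinite functions)**.** *Let $X$ be reflexive and let $f:X\to\mathbb R$ be continuous, convex and cofinite.*

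*(a) The following are equivalent:*

- *(i) $f$ is Fréchet differentiable;*
- *(ii) at each point, $f^*$ is strongly exposed by each of its subgradients;*
- *(iii) each point of $X^*$ is a strongly exposed point of $f^*$;*
- *(iv) $f^*$ is strictly convex, and $\psi_n\to\phi$ whenever $\psi_n\to\phi$ weakly and $f^*(\psi_n)\to f^*(\phi)$.*

*(b) If $f$ and $f^*$ are Fréchet differentiable, then both are locally uniformly convex.*

*Proof.* (a) By (F3), $\partial f$ and $\partial f^*$ have full domains. So (i) ⇔ (ii) by Lemma 2.1, and (ii) ⇒ (iii). Both halves of (iv) follow from (iii) by the definition of strong exposure. Under (iv), $\partial f$ is single-valued and Lemma 2.2 excludes $\beta>0$, which gives (ii).

(b) Both functions are essentially Fréchet smooth by Theorem 2.3(a). Now apply Theorem 2.3(c) to each. □

The last statement is [3, Theorem 2.5]. We keep the original idea of adding a positive definite quadratic form to a sublinear function. A single separating hyperplane in the dual replaces the basic sequence and its extension to a Markushevich basis.

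**Theorem 2.5** (Coercive strictly convex functions)**.** *A Banach space $X$ is reflexive if and only if all proper, coercive, lower semicontinuous, strictly convex functions on $X$ are essentially strictly convex.*

*Proof.* ⇒: Let $f$ be such a function and let $\phi\in\partial f(x)$. Strict convexity gives $\partial f^*(\phi)=\{x\}$. Choose $R>0$ with $f(z)\ge f(x)+1$ whenever $\|z-x\|=R$. Lemma 2.2 applied to $f^*$ shows that $\beta^*\le R$. Hence $\gamma^*<\infty$, that is, $(\partial f)^{-1}$ is locally bounded at $\phi$.

⇐: If $X$ is not reflexive, the Eberlein-Šmulian theorem provides a closed separable nonreflexive subspace $Y$. Take $\xi\in Y^{**}\setminus Y$. The closed hyperplane $H=\ker\xi\subset Y^*$ separates the points of $Y$, since only multiples of $\xi$ vanish on it. By the Lindelöf property of $Y\setminus\{0\}$, some sequence of norm-one functionals $\eta_k\in H$ already separates them.

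Choose $\phi\in Y^*$ with $\operatorname{dist}(\phi,H)>1$. By the Hahn-Banach theorem, the restriction of $\phi$ to $\bigcap_{k\le n}\ker\eta_k$ has norm $\operatorname{dist}(\phi,\operatorname{span}\{\eta_1,\dots,\eta_n\})>1$. So this intersection contains a point $z_n$ with $\phi(z_n)>\|z_n\|=n$.

Extend $\phi$ and the $\eta_k$ to $X$ with the same norms. Put
$$f(x):=\max\{\|x\|,\phi(x)\}+\sum_{k\ge1}2^{-k}\eta_k(x)^2\qquad(x\in Y),$$
and $f:=+\infty$ off $Y$. This function is proper, coercive, lower semicontinuous and strictly convex. The functional $\phi$ is a subgradient of the first term at $0$ and at each $z_n$. Therefore $\phi\in\partial f(0)$ and
$$\phi_n:=\phi+\sum_{k>n}2^{1-k}\eta_k(z_n)\,\eta_k\in\partial f(z_n).$$
Since $\|\phi_n-\phi\|\le n2^{1-n}\to0$ while $\|z_n\|=n$, the multifunction $(\partial f)^{-1}$ is not locally bounded at $\phi$. □

## 3 Concluding comments

Earlier proofs of Theorem 1.2(a) first establish interiority and Gâteaux differentiability by way of [2], and then upgrade weak convergence of subgradients to norm convergence. Lemma 2.1 removes the Gâteaux stage. Its finite case gives interiority, and its zero case gives all the Fréchet duality that the theorem needs. The argument uses no maximal monotonicity, Ekeland or Bishop-Phelps principle, or renorming.

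Reflexivity enters the proof of Theorem 2.3 in three ways. It makes $f$ and $f^*$ interchangeable, it supplies the minimizer in Lemma 2.1, and it supplies the cluster points in Lemma 2.2.

Cofiniteness plays no part. For example, Theorem 2.3(c) applies to the exponential function on $\mathbb R$, whose conjugate is essentially Fréchet smooth without being finite everywhere. We claim no priority for this small extension, which lies close to the pointwise results of [4]; the contribution of this note is the proof.
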